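# Representations of Conditional Mutual Independence: Stability and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Yeung and Guo introduced a canonical form for a conditional mutual independency (CMI), and expressed the conditional mutual independence of $t$ random variables by $t-1$ conditional independencies (CIs). We determine how far this expression can be improved, for finite alphabets, when the CIs hold only approximately. The *loss* of a collection of CIs equivalent to a CMI $K$ is the worst ratio between the total variation distance of a distribution from $K$ and its largest distance from one of the CIs. Let $K$ have $t\ge2$ blocks. At least $\log_2t$ CIs are needed, and the least loss with $m\ge\log_2t$ CIs is, up to absolute constants, $m/\Delta(m,t)$. Here $\Delta(m,t)$ is the largest minimum distance of a binary code of length $m$ with $t$ words. Thus for fixed $\gamma>0$, $\lceil(1+\gamma)\log_2t\rceil$ CIs achieve a loss bounded independently of $t$ and the alphabets, whereas $(1+o(1))\log_2t$ CIs cannot. More generally, any collection of full CIs implied by $K$ that keep its blocks intact has a loss between constant multiples of $1/\delta$ and $1/\delta^2$, for a combinatorial parameter $\delta$. The loss is of order $1/\delta$ if no CI conditions on a block.

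## I. Introduction

Throughout, $X_1,\dots,X_n$ take values in finite alphabets of arbitrary size. We write $\mathcal N_n=\{1,\dots,n\}$ and $X_\alpha=(X_i,\,i\in\alpha)$. Following Guo, Yeung and Guo [1], the *conditional mutual independency* (CMI) $(C,\langle Q_1,\dots,Q_k\rangle)$ states that $X_{Q_1},\dots,X_{Q_k}$ are mutually independent given $X_C$. The sets may overlap, so functional dependence is included. A CMI with $k=2$ is a *conditional independency* (CI).

The equivalence and implication problems for two single CMIs are solved in [1] by a canonical form. This form consists of a conditioning set, a functional dependency, and some number $t$ of disjoint *blocks*. The Appendix of [1] also shows that the mutual independence of $X_1,\dots,X_t$ given $Y$ is equivalent to the CIs
$$X_i\perp(X_{i+1},\dots,X_t)\mid(Y,X_1,\dots,X_{i-1}),\qquad 1\le i\le t-1. \tag{1}$$
Many other collections are equivalent to the same CMI. They behave very differently when their members hold only approximately.

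**Definition I.1 (Distance).** For a distribution $p$ and a CMI $K$, let $d(p,K)$ be the minimum of $\frac12\|p-q\|_1$ over the distributions $q$ on the same alphabets for which $K$ is valid.

**Definition I.2 (Representation and Loss).** A *representation* of $K$ is a finite collection $\Pi$ of CIs whose conjunction is equivalent to $K$. Its *loss* $\lambda(\Pi)$ is the least $\lambda\in[0,\infty]$ such that, for all alphabets and all $p$,
$$d(p,K)\le\lambda\max_{L\in\Pi}d(p,L).$$

For a CMI with $t\ge2$ blocks, we ask two questions:

1. Which representations have a loss that does not grow with $t$?
2. How small can the loss be with $m$ CIs?

We answer the first question for full CIs that keep the blocks intact (Theorem III.4). We answer the second for arbitrary CIs, up to absolute constants (Theorem IV.1). In particular, the loss of (1) is at least $(t-1)/9$, while a suitable collection of $\lceil2\log_2t\rceil$ CIs has a loss bounded by an absolute constant.

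Two natural approaches cannot give such a bound. The first is to compare $p$ with the product of its marginals. Mix the uniform distribution on $\{0,1\}^t$ with a point mass of weight $\varepsilon$. The mixture is within $\varepsilon$ of mutual independence, but its distance from the product of its marginals tends to $1$ as $t\to\infty$. The second is to use Shannon's information measures, the main tool of [1]. If $X_1=\dots=X_t$ is a fair bit, then $\sum_iH(X_i)-H(X_1,\dots,X_t)=t-1$, while every conditional mutual information is at most $1$. In these terms every representation loses a factor of at least $t-1$. We work instead with the complex functions $p^{1/2+\mathrm i\theta}$.

Exact implication among full CIs and full CMIs is characterized in [2], [3], while the general implication problem is undecidable [4], [5]. Kenig and Suciu [6] turned exact implications from full CIs into inequalities between Shannon measures, with a factor depending on the number of variables. The bound $\log_2t$ for separating $t$ points by bipartitions is classical [7].

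The closest earlier result comes from quantum information. Harrow and Montanaro [8] proved that the squared Euclidean distance of a tensor from the product tensors is at most a constant times the average, over *all* bipartitions, of its squared distance from the tensors that factor across the bipartition. Their analysis was sharpened in [9], [10]. Theorem III.2 extends this inequality to every random bipartition that separates each pair with probability bounded below, and also allows conditioning. Theorem III.3 carries it to total variation with no loss in the exponent.

Section II collects the facts we need. Section III bounds the loss of a given representation, and Section IV finds the best representations of each size. Section V concludes. A technical lemma is proved in the Appendix.

## II. Preliminaries

We use the following description of the canonical form [1, Corollary III.1 and Proposition III.7].

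**Proposition II.1.** Let a CMI $K$ have canonical form $(C,\langle\mathbb I,\mathbb I,P_1,\dots,P_t\rangle)$, where $C,\mathbb I,P_1,\dots,P_t$ are disjoint and the blocks $P_j$ are nonempty. Then $K$ is valid if and only if $X_{\mathbb I}$ is a function of $X_C$ and $X_{P_1},\dots,X_{P_t}$ are mutually independent given $X_C$.

From now on $K$ is such a CMI with $t\ge2$. We fix an index $k_j\in P_j$ for each $j$, and write $P_A=\bigcup_{j\in A}P_j$. An unmarked norm is the Euclidean (Frobenius) norm. All constants implied by $O(\cdot)$ are absolute.

**Proposition II.2.** Let $W=\begin{pmatrix}a&u\\v&N\end{pmatrix}$ be a complex matrix with $a$ a scalar. Let $D$ be its squared distance from the matrices of rank at most one. Then $\|aN-vu\|^2\le\|W\|^2D$.

*Proof.* The entries of $aN-vu$ are distinct $2\times2$ minors of $W$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values. By the Cauchy–Binet formula, the squared moduli of all $2\times2$ minors sum to
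$$\sum_{r<s}\sigma_r^2\sigma_s^2\le\Big(\sum_r\sigma_r^2\Big)\Big(\sum_{s\ge2}\sigma_s^2\Big)=\|W\|^2D.\qquad\square$$

The next inequality is a dyadic form of a known way to embed the square root of the $\ell_1$ metric in a Hilbert space (see [11]). We put $0^{1/2+\mathrm i\theta}=0$.

**Proposition II.3.** For $x,y\ge0$,
$$\sum_{l\ge0}2^{-l}\big|x^{1/2+\mathrm i2^l}-y^{1/2+\mathrm i2^l}\big|^2\le20|x-y|.$$

*Proof.* The cases $xy=0$ and $x=y$ are immediate. Let $x>y>0$ and $u=\ln(x/y)$. The $l$th modulus is at most $\sqrt x-\sqrt y+\sqrt y\min(2,2^lu)$, so its square is at most $2(x-y)+2y\min(4,4^lu^2)$. Splitting the sum at $2^lu=2$ gives $\sum_l2^{-l}\min(4,4^lu^2)\le8u$. Finally, $yu\le x-y$. $\square$

For $2\le t\le2^m$, let $\Delta(m,t)\ge1$ be the largest minimum Hamming distance of $t$ words in $\{0,1\}^m$. The following are the Gilbert and Singleton bounds [12].

**Proposition II.4.** With $\Delta=\Delta(m,t)$, we have $2^m\le(t-1)(em/\Delta)^\Delta$ and $\Delta\le m-\log_2t+1$.

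The first holds because a maximal code of distance $\Delta+1$ has fewer than $t$ words, and the balls of radius $\Delta$ around them cover $\{0,1\}^m$.

## III. Stability of a Representation

In this section we attach a number $\delta(\Pi)$ to a collection of CIs and show that it bounds the loss from below. We then prove upper bounds, first in the Euclidean norm and then in the $\ell_1$ norm. The bounds are combined in Theorem III.4.

The letter $T$ denotes a subset of $\mathcal N_t$. Unless stated otherwise, $|T|\ge2$.

**Definition III.1.** A CI $(C',\langle Q_1,Q_2\rangle)$ *separates* $T$ if $\{k_j:j\in T\}$ is disjoint from $C'$ and meets both $Q_1$ and $Q_2$. For a finite nonempty collection $\Pi$ of CIs, let
$$\delta(\Pi)=\max_\nu\ \min_T\ \nu\{L\in\Pi:L\text{ separates }T\},$$
where $\nu$ ranges over the probability distributions on $\Pi$.

**Definition III.2.** Let $A,B,E$ partition $\mathcal N_t$, with $A$ and $B$ nonempty. The CI
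$$[A,B\mid E]=(C\cup P_E,\ \langle\mathbb I\cup P_A,\ \mathbb I\cup P_B\rangle)$$
is a *block CI* of $K$. It is a *splitting* if $E=\emptyset$.

A block CI involves all the variables of $K$ and is implied by $K$. It separates $T$ exactly when $T$ avoids $E$ and meets both $A$ and $B$. A splitting that separates a pair separates every set containing that pair.

**Example III.1.** For $t=4$, the splittings $12|34$ and $13|24$ have $\delta=1/2$. Adding $14|23$ gives $\delta=2/3$. For any $t$, the $i$th CI in (1) separates $T$ exactly when $\min T=i$, so (1) has $\delta=1/(t-1)$.

The lower bound uses a construction from the theory of the $I$-measure [13, Ch. 3], which is also the source of the counterexamples in [1].

**Theorem III.1.** Every representation $\Pi$ of $K$ satisfies $\delta(\Pi)>0$ and $\lambda(\Pi)\ge1/(9\delta(\Pi))$.

*Proof.* Let $\delta=\delta(\Pi)$. By the minimax theorem, there is a probability distribution $\pi$ on the sets $T$ such that each $L\in\Pi$ separates a family of $\pi$-measure at most $\delta$. Let the $U_T$ be independent bits with $\Pr\{U_T=1\}=\pi(T)/2$. Put $X_{k_j}=(U_T,\,T\ni j)$, and give every other variable a one-letter alphabet. Call this distribution $p$.

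For $L=(C',\langle Q_1,Q_2\rangle)\in\Pi$,
$$I(X_{Q_1};X_{Q_2}\mid X_{C'})=\sum_{T\text{ separated by }L}H(U_T).$$
Resetting these $U_T$ to $0$ therefore makes $L$ valid. It changes the outcome with probability at most $\delta/2$, so $d(p,L)\le\delta/2$.

A uniformly random $S\subseteq\mathcal N_t$ cuts each $T$ with probability at least $1/2$. Fix an $S$ that cuts a family of $\pi$-measure at least $1/2$. Let $V$ be the maximum of the entries of $(X_{k_j},\,j\in S)$ indexed by this family. Define $V'$ in the same way from $j\notin S$.

Under $p$, we have $V=V'$ and $1-e^{-1/4}\le\Pr\{V=1\}\le1/2$. Hence their covariance exceeds $1/6$. If $K$ is valid for $q$, their covariance under $q$ is $0$. The covariance of two bits changes by at most three times the total variation distance, so $d(p,K)\ge1/18$. Both claims follow. $\square$

We turn to upper bounds. Let $\Omega=\Omega_1\times\dots\times\Omega_t$ be a finite set.

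A function on $\Omega$ is a *product* if it has the form $\prod_j\phi_j(x_j)$. For $L=[A,B\mid E]$, it is an *$L$-product* if it has the form $\alpha(x_A,x_E)\beta(x_B,x_E)$. For $\psi:\Omega\to\mathbb C$, let $D(\psi)$ and $D_L(\psi)$ be its squared distances from the products and from the $L$-products.

Through Theorem III.3, $\nu$ is a probability distribution on block CIs that separates every $T$ with probability at least $\delta>0$. We write $\bar D(\psi)=\sum_L\nu(L)D_L(\psi)$.

The first two lemmas treat functions close to a product. They use the expansion around a nearest product from [8], which we recall.

Let $\|\psi\|=1$ and $D(\psi)=\eta<1$. A nearest product can be written as $a\Phi$, where $\Phi=\bigotimes_j\phi_j$, $\|\phi_j\|=1$ and $a=\sqrt{1-\eta}$. Decomposing each $\mathbb C^{\Omega_j}$ as $\mathbb C\phi_j\oplus\phi_j^\perp$ gives an orthogonal expansion
$$\psi=\sum_{T\subseteq\mathcal N_t}\xi_T\otimes\Phi_{\mathcal N_t\setminus T},\qquad \xi_T\in\bigotimes_{j\in T}\phi_j^\perp,\qquad\Phi_S=\bigotimes_{j\in S}\phi_j,$$
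with $\xi_\emptyset=a$. Each $\xi_{\{j\}}$ vanishes, since otherwise replacing $\phi_j$ by the unit vector along $a\phi_j+\xi_{\{j\}}$ would increase the overlap with $\psi$. Hence
$$\sum_{|T|\ge2}\|\xi_T\|^2=\eta. \tag{2}$$

**Lemma III.1.** Suppose that $\nu$ is supported on splittings. If $\|\psi\|=1$ and $D(\psi)=\eta\le1/5$, then $\bar D(\psi)\ge\delta\eta/3$.

*Proof.* For $L=[A,B\mid\emptyset]$ separating $T$, put
$$r(L,T)=\|a\xi_T-\xi_{T\cap A}\otimes\xi_{T\cap B}\|.$$
Write $\psi$ as a matrix in orthonormal bases that begin with $\Phi_A$ and $\Phi_B$. In the notation of Proposition II.2, the orthogonal components of $aN-vu$ have norms $r(L,T)$, one for each $T$ separated by $L$. Thus $\sum_Tr(L,T)^2\le D_L(\psi)$.

For each $T$, choose $L_T=[A_T,B_T\mid\emptyset]$ to minimize $r(L,T)$ among the splittings in the support of $\nu$ that separate $T$. These splittings have total probability at least $\delta$, so
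$$\sum_Tr(L_T,T)^2\le\frac1\delta\sum_T\ \sum_{L\text{ separates }T}\nu(L)\,r(L,T)^2\le\frac{\bar D(\psi)}\delta .$$
The unordered pair $\{T\cap A_T,\,T\cap B_T\}$ consists of two distinct nonempty sets, and it determines $T$. By (2),
$$\sum_T\|\xi_{T\cap A_T}\|^2\|\xi_{T\cap B_T}\|^2\le\eta^2/2 .$$
Minkowski's inequality now gives $a\sqrt\eta\le\sqrt{\bar D(\psi)/\delta}+\eta/\sqrt2$. The lemma follows because $\sqrt{1-\eta}-\sqrt{\eta/2}\ge1/\sqrt3$ for $\eta\le1/5$. $\square$

**Lemma III.2.** For general $\nu$, if $\|\psi\|=1$ and $D(\psi)=\eta\le\delta/2$, then $\bar D(\psi)\ge\delta\eta/8$.

*Proof.* Fix $L=[A,B\mid E]$. For each value $z$ of $x_E$, write the slice $\psi_z$ as a matrix with blocks $a_z,u_z,v_z,N_z$, in bases beginning with $\Phi_A$ and $\Phi_B$. The quantity $D_L(\psi)$ is the sum of the squared distances of the slices from rank at most one. Proposition II.2 and the Cauchy–Schwarz inequality give
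$$\sum_z\|a_zN_z-v_zu_z\|\le\sqrt{D_L(\psi)}.$$
Put $a'_z=a_z-a\Phi_E(z)$. Then
$$\sum_z\big(|a'_z|^2+\|u_z\|^2+\|v_z\|^2+\|N_z\|^2\big)=\|\psi-a\Phi\|^2=\eta.$$

Let $s_L$ be the sum of $\|\xi_T\|^2$ over the sets $T$ separated by $L$. It equals $\|\sum_z\overline{\Phi_E(z)}N_z\|^2$. Therefore
$$\begin{aligned}a\sqrt{s_L}&\le\sum_z(|a_z|+|a'_z|)\|N_z\|\\&\le\sum_z\big(\|a_zN_z-v_zu_z\|+\|v_z\|\|u_z\|+|a'_z|\|N_z\|\big)\\&\le\sqrt{D_L(\psi)}+\eta/2.\end{aligned}$$
By (2), $\sum_L\nu(L)s_L\ge\delta\eta$. Taking norms in $L^2(\nu)$ and using $a^2\ge1/2$, we obtain
$$\sqrt{\delta\eta/2}\le\sqrt{\bar D(\psi)}+\eta/2.$$
Since $\eta\le\delta/2$, we have $\eta/2\le\frac12\sqrt{\delta\eta/2}$, which proves the lemma. $\square$

The next lemma reduces the general case to the one just treated, at no cost depending on $t$. Its idea is to reveal information about one coordinate at a time until the distance from the products drops to a prescribed level. It combines the monotonicity of entanglement under local measurements [14] with a stopping argument in the spirit of stochastic localization [15]. A different induction on single coordinates appears in [9].

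**Lemma III.3.** Let $0<\eta<1$ and $\gamma>0$. Suppose that $\bar D(\psi)\ge\gamma\|\psi\|^2$ whenever $D(\psi)=\eta\|\psi\|^2$. Then $\bar D(\psi)\ge\gamma\|\psi\|^2$ whenever $D(\psi)\ge\eta\|\psi\|^2$.

*Proof.* We use induction on the size of the support of $\psi$. The case $\psi=0$ is trivial. Otherwise $\psi$ is not a product, so two points of its support differ in some coordinate $j$. Let $y$ be the $j$th coordinate of one of them.

For any function $\chi$, let $\chi_0$ and $\chi_1$ be its products with the indicators of $x_j=y$ and $x_j\ne y$. Put
$$\chi^s=\sqrt s\,\chi_0+\sqrt{1-s}\,\chi_1,\qquad0\le s\le1.$$
For $0<s<1$, the map $\chi\mapsto\chi^s$ is a bijection of the set of $L$-products. Hence
$$D_L(\psi^s)=\inf_\chi\big[s\|\psi_0-\chi_0\|^2+(1-s)\|\psi_1-\chi_1\|^2\big],$$
where $\chi$ ranges over the $L$-products. This is concave in $s$, and by continuity it is concave on $[0,1]$. Since $\|\psi^s\|^2$ is affine in $s$, the function $f(s)=\bar D(\psi^s)-\gamma\|\psi^s\|^2$ is concave.

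Let $[s_-,s_+]\subseteq[0,1]$ be the largest interval containing $1/2$ on which $D(\psi^s)\ge\eta\|\psi^s\|^2$. Consider either endpoint. If it lies in $(0,1)$, then equality holds there, and $f\ge0$ by hypothesis. If it is $0$ or $1$, then $\psi^s$ has smaller support than $\psi$, and $f\ge0$ by induction. Concavity gives $f(1/2)\ge0$. As $\psi^{1/2}=\psi/\sqrt2$, the lemma is proved. $\square$

**Theorem III.2.** Put $\kappa=15/\delta$ if $\nu$ is supported on splittings, and $\kappa=16/\delta^2$ otherwise. Then $D(\psi)\le\kappa\bar D(\psi)$ for every $\psi:\Omega\to\mathbb C$.

*Proof.* Assume $\|\psi\|=1$. Let $(\eta_0,\sigma)$ be $(1/5,\delta/3)$ in the first case and $(\delta/2,\delta/8)$ in the second. Then $\sigma\eta_0=1/\kappa$.

If $D(\psi)\le\eta_0$, Lemma III.1 or III.2 gives $\bar D(\psi)\ge\sigma D(\psi)$. If $D(\psi)\ge\eta_0$, Lemma III.3 gives $\bar D(\psi)\ge\sigma\eta_0\ge\sigma\eta_0D(\psi)$. $\square$

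Applied to $\sqrt p$ alone, Theorem III.2 bounds the total variation distance only by the square root of the error. To obtain a linear bound, we apply it to $p^{1/2+\mathrm i\theta}$ for $\theta=2,4,8,\dots$ as well, and assemble the resulting phases into one function.

Call a real function *additive* if it has the form $F_0+\sum_jF_j(x_j)$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The following lemma is proved in the Appendix.

**Lemma III.4.** Let $\mu$ be a product distribution on $\Omega$, let $h$ be a real function, and let $0<\varepsilon\le1/576$. Let $4\sqrt\varepsilon=b_0\le b_1\le\cdots$ satisfy $\sum_l2^{-l}b_l^2\le144\varepsilon$. Suppose that $\|e^{\mathrm ih}-1\|_\mu\le2b_0$, and that for each $l\ge1$ the function $e^{\mathrm i2^lh}$ is within $b_l$ of a product in $L^2(\mu)$. Then there is an additive $F$, with $|F_j|\le\pi$ for all $j$, such that
$$\|F\|_\mu^2=O(\varepsilon),\qquad\mathbb E_\mu\big[\,|h-F|\;\mathbf 1\{|h-F|\le\pi\}\big]=O(\varepsilon).$$

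For $f\ge0$ on $\Omega$, let $\rho(f)$ and $\rho_L(f)$ be its $\ell_1$ distances from the nonnegative products and from the nonnegative $L$-products.

**Theorem III.3.** There is an absolute constant $c_0$ such that, with $\kappa$ as in Theorem III.2, every $f\ge0$ satisfies
$$\rho(f)\le c_0\,\kappa\sum_L\nu(L)\rho_L(f).$$

*Proof.* By homogeneity we may assume that $f=p$ is a probability distribution. Put $\varepsilon=\kappa\sum_L\nu(L)\rho_L(p)$. Since $\rho(p)\le1$, we may assume $\varepsilon\le1/576$.

Let $g_L$ attain $\rho_L(p)$, and let $\psi_\theta=p^{1/2+\mathrm i\theta}$. The function $g_L^{1/2+\mathrm i\theta}$ is an $L$-product. We apply Theorem III.2, together with $(\sqrt x-\sqrt y)^2\le|x-y|$ and Proposition II.3, to get
$$D(\psi_0)\le\varepsilon,\qquad\sum_{l\ge1}2^{-l}D(\psi_{2^l})\le20\varepsilon. \tag{3}$$
If $\varepsilon=0$, then $p$ is a product, so assume $\varepsilon>0$. Take the modulus of a product nearest to $\sqrt p$ and normalize it. This gives a product distribution $\mu$ with
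$$\|\sqrt p-\sqrt\mu\|\le2\sqrt\varepsilon. \tag{4}$$
Let $h=\ln(p/\mu)$ where $p\mu>0$, and $h=0$ elsewhere.

We check the hypotheses of Lemma III.4. On the support of $\mu$, we have $\psi_\theta\,\mu^{-\mathrm i\theta}=\sqrt p\,e^{\mathrm i\theta h}$. By (4), $e^{\mathrm i\theta h}$ is therefore within $\sqrt{D(\psi_\theta)}+2\sqrt\varepsilon$ of a product in $L^2(\mu)$. Set $b_0=4\sqrt\varepsilon$ and
$$b_l=4\sqrt\varepsilon+\max_{1\le r\le l}\sqrt{D(\psi_{2^r})}.$$
By (3), $\sum_l2^{-l}b_l^2\le64\varepsilon+80\varepsilon$. Also $|e^{\mathrm ih}-1|\le\min(2,|h|)\le4|e^{h/2}-1|$, so (4) gives $\|e^{\mathrm ih}-1\|_\mu\le2b_0$.

Let $F$ be given by the lemma, and put $g=\mu e^F$. This is a nonnegative product. Write $F=w+\sum_jY_j$, where $w$ is a constant and, under $\mu$, the $Y_j$ are independent, have mean zero and satisfy $|Y_j|\le2\pi$. Then $w^2+\sum_j\mathbb EY_j^2=O(\varepsilon)$.

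For $s\in\{1/2,1\}$, we have $1\le\mathbb Ee^{sY_j}\le1+O(\mathbb EY_j^2)$, and so $\mathbb Ee^{sF}=e^{sw}+O(\varepsilon)$. It follows that
$$\|\sqrt g-\sqrt\mu\|^2=\mathbb E(e^{F/2}-1)^2=(e^{w/2}-1)^2+O(\varepsilon)=O(\varepsilon). \tag{5}$$

Let $\Gamma$ be the set on which $p\mu>0$, $|h|\le1$ and $|F|\le1$. On $\Gamma$, we have $|p-g|\le e\,\mu\,|h-F|$ and $|h-F|\le2$. Hence $\sum_\Gamma|p-g|=O(\varepsilon)$.

At a point of the support of $\mu$ outside $\Gamma$, either $|\sqrt{p/\mu}-1|>1/3$ or $|F|>1$. By Chebyshev's inequality, $\mu(\Gamma^c)=O(\varepsilon)$. Now $p\le2\mu+2(\sqrt p-\sqrt\mu)^2$, and likewise for $g$. So (4) and (5) give $p(\Gamma^c)+g(\Gamma^c)=O(\varepsilon)$. Altogether, $\|p-g\|_1=O(\varepsilon)$. $\square$

We can now prove the main result of this section.

**Theorem III.4.** There is an absolute constant $c$ with the following property. Let $\Pi$ be a nonempty collection of block CIs of $K$, and let $\delta=\delta(\Pi)$. Then $\Pi$ is a representation of $K$ if and only if $\delta>0$. In that case
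$$\frac1{9\delta}\le\lambda(\Pi)\le\frac c{\delta^2}.$$
If, in addition, $\Pi$ consists of splittings, then $\lambda(\Pi)\le c/\delta$.

*Proof.* By Theorem III.1, only the upper bounds for $\delta>0$ remain. They also show that $\Pi$ implies $K$.

We may discard the variables not involved in $K$. Marginalizing does not increase total variation, and any distribution of the remaining variables can be extended by the conditional distribution under $p$ without changing its distance from $p$.

Let $\Omega_j$ be the alphabet of $X_{P_j}$, and let $\varepsilon=\max_{L\in\Pi}d(p,L)$. For values $z$ of $X_C$ and $y$ of $X_{\mathbb I}$, let $p_{z,y}$ be the corresponding unnormalized slice of $p$, a function on $\Omega$. Choose $y(z)$ to maximize $\|p_{z,y}\|_1$.

Some member of $\Pi$ separates $T=\mathcal N_t$, and such a member is a splitting. Whenever it is valid, $X_{\mathbb I}$ is a function of $X_C$. Hence the slices with $y\ne y(z)$ have total mass at most $\varepsilon$.

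If $L=[A,B\mid E]$ is valid for $q$, then $X_{\mathbb I}$ is a function of $X_{C\cup P_E}$, and $X_{P_A}\perp X_{P_B}\mid X_{C\cup P_E}$. Thus every slice $q_{z,y}$ is a nonnegative $L$-product. Therefore $\sum_z\rho_L(p_{z,y(z)})\le2\varepsilon$ for each $L\in\Pi$.

Apply Theorem III.3 to each $p_{z,y(z)}$, with $\nu$ attaining $\delta(\Pi)$. Replace these slices by nearest nonnegative products, and all other slices by $0$. The resulting function $g$ satisfies $\|p-g\|_1\le(1+2c_0\kappa)\varepsilon$.

If $g\ne0$, then $K$ is valid for $g/\|g\|_1$ by Proposition II.1, and this distribution is within $2\|p-g\|_1$ of $p$ in $\ell_1$. If $g=0$, then $\|p-g\|_1=1$. In both cases $d(p,K)\le\|p-g\|_1$, which proves the theorem. $\square$

## IV. Size of a Representation

We now allow arbitrary CIs. They may omit variables, break up blocks, or have overlapping groups. We show that, up to a constant factor, none of this helps: splittings taken from an optimal code are best possible. The comparison rests on a weighted packing bound.

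**Lemma IV.1.** Let $2\le t\le2^m$, let $w_1,\dots,w_t\in\{0,1\}^m$, and let $\nu$ be a probability distribution on the $m$ coordinates. Then for some $i\ne j$,
$$\nu\{r:w_i(r)\ne w_j(r)\}\le44\,\Delta(m,t)/m.$$

*Proof.* Write $\Delta=\Delta(m,t)$. The claim is trivial unless $m\ge44\Delta$. Call a coordinate *light* if its weight is at most $2/m$. At least $m/2$ coordinates are light.

Let $H_j$ be the set of words obtained from $w_j$ by flipping exactly $2\Delta$ light coordinates. Since $44>16e$,
$$|H_j|\ge\Big(\frac m{4\Delta}\Big)^{2\Delta}\ge\Big(\frac{em}\Delta\Big)^\Delta .$$
By Proposition II.4, $\sum_j|H_j|>2^m$, so two of these sets meet. The corresponding words differ only in light coordinates, and in at most $4\Delta$ of them. The total weight of these coordinates is at most $8\Delta/m$. $\square$

**Theorem IV.1.** Let $K$ have $t\ge2$ blocks. It has a representation with at most $m$ members if and only if $m\ge\log_2t$. In that case the least loss $\lambda_m(K)$ of such a representation satisfies
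$$\frac1{396}\cdot\frac m{\Delta(m,t)}\le\lambda_m(K)\le c\cdot\frac m{\Delta(m,t)},$$
where $c$ is the constant of Theorem III.4. The upper bound is achieved by splittings.

*Proof.* Let $m\ge\log_2t$, and take a code $w_1,\dots,w_t$ of length $m$ and minimum distance $\Delta(m,t)$. Each nonconstant coordinate $r$ defines a splitting with $A=\{j:w_j(r)=1\}$. A uniformly random nonconstant coordinate separates each pair, and hence each $T$, with probability at least $\Delta(m,t)/m$. Theorem III.4 gives the upper bound.

Conversely, let $\Pi$ be a representation with at most $m$ members. List them, with repetition if necessary, as $L_r=(C_r,\langle Q_r,Q'_r\rangle)$ for $1\le r\le m$.

No $k_j$ belongs to $(Q_r\cap Q'_r)\setminus C_r$. Otherwise, letting $X_{k_j}$ be a fair bit and all other variables constant would make $K$ valid and $L_r$ invalid.

Define $w_j(r)=1$ if $k_j\in Q_r\setminus C_r$, and $w_j(r)=0$ otherwise. If $L_r$ separates $\{i,j\}$, then exactly one of $k_i,k_j$ lies in $Q_r\setminus C_r$, so $w_i(r)\ne w_j(r)$. By Theorem III.1 every pair is separated by some $L_r$. Hence the $t$ words are distinct, and $m\ge\log_2t$.

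Lemma IV.1 now gives $\delta(\Pi)\le44\Delta(m,t)/m$, and Theorem III.1 gives the lower bound. $\square$

**Corollary IV.1.** For CMIs with $t\ge2$ blocks, the following hold.

1. With the minimum number $m=\lceil\log_2t\rceil$ of CIs, the least loss is $\Theta(\log t)$.
2. If $t\to\infty$ and $\log_2t\le m\le(1+o(1))\log_2t$, the least loss tends to infinity.
3. If $\gamma>0$ and $m\ge(1+\gamma)\log_2t$, the least loss is bounded by a constant depending only on $\gamma$.
4. The representation (1) has loss at least $(t-1)/9$.

*Proof.* The Singleton bound gives $\Delta=1$ in 1) and $\Delta=o(m)$ in 2). In 3), the Gilbert bound gives
$$\frac\Delta m\log_2\frac{em}\Delta\ge\frac\gamma{1+\gamma},$$
so $\Delta/m$ is bounded below in terms of $\gamma$. Theorem IV.1 then yields 1)–3). Part 4) follows from Example III.1 and Theorem III.1. $\square$

## V. Conclusion and Discussion

We have determined, up to absolute constants and for finite alphabets, the trade-off between the number of CIs that express a CMI with $t\ge2$ blocks and the accuracy with which they express it. It is the trade-off between the length and the relative distance of a binary code. We close with two remarks.

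- Theorem III.2 holds for complex tensors, and so applies to pure quantum states. A swap test on two copies of a unit vector $\psi$, across a splitting $L$, rejects with probability $\frac12(1-\sum_r\sigma_r^4)\ge\frac12D_L(\psi)$. Across a random splitting that separates each pair with probability at least $\delta$, it therefore rejects with probability at least $\delta D(\psi)/30$. Thus $O(\log t)$ bipartitions give the soundness of the product test of [8], up to a constant factor.
- Theorem III.4 gives the exact order of the loss for splittings. For block CIs that condition on blocks, it determines when the loss is bounded, but leaves a gap between $1/\delta$ and $1/\delta^2$. We do not know the true order in that case. For a given representation containing other CIs, we have proved only the lower bound. Neither limitation affects Theorem IV.1.

## Appendix: Additive Approximation from Phases

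Here we prove Lemma III.4. All norms and expectations are with respect to $\mu$. We first treat a single frequency.

**Proposition A.1.** Let $f$ be a real function and $b\le1/6$. Suppose that $\|e^{\mathrm if}-1\|\le4b$ and that $\|e^{\mathrm if}-\phi\|\le b$ for some product $\phi$. Then there is an additive $Z=Z_0+\sum_jZ_j(x_j)$, with all terms bounded by $\pi$, such that
$$\|e^{\mathrm i(f-Z)}-1\|\le2b,\qquad\|Z\|\le54b.$$

*Proof.* Write $\phi=|\phi|e^{\mathrm iZ}$, where $Z$ is the sum of the arguments of the factors of $\phi$. Pointwise,
$$|\phi-e^{\mathrm iZ}|=\big||\phi|-1\big|\le|\phi-e^{\mathrm if}|.$$
Hence $\|e^{\mathrm if}-e^{\mathrm iZ}\|\le2b$, and $\|e^{\mathrm iZ}-1\|\le s$, where $s=6b\le1$.

We may move constants into $Z_0$ and reduce each term modulo $2\pi$ without changing $e^{\mathrm iZ}$. So we may assume that all terms lie in $[-\pi,\pi]$, and that $r_j=\mathbb Ee^{\mathrm iZ_j}$ is real and nonnegative for $j\ge1$. By independence,
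$$\cos Z_0\prod_{j\ge1}r_j=1-\tfrac12\|e^{\mathrm iZ}-1\|^2\ge1-s^2/2.$$
Therefore $1-\cos Z_0\le s^2/2$ and $\sum_{j\ge1}(1-r_j)\le-\ln(1-s^2/2)\le s^2$.

On $[-\pi,\pi]$, we have $y^2\le5(1-\cos y)$ and $|y-\sin y|\le y^2$. The first inequality gives $Z_0^2\le5s^2/2$ and $\sum_{j\ge1}\mathbb EZ_j^2\le5s^2$. Since $\mathbb E\sin Z_j=0$, the second gives $\sum_{j\ge1}|\mathbb EZ_j|\le5s^2\le5s$. Thus
$$\|Z\|\le|Z_0|+\sum_{j\ge1}|\mathbb EZ_j|+\Big(\sum_{j\ge1}\operatorname{Var}Z_j\Big)^{1/2}\le9s.\qquad\square$$

*Proof of Lemma III.4.* Let $M\ge0$ be the largest integer with $b_M\le1/6$ and $2^M\le1/\varepsilon$. Then either $2^{M+1}>1/\varepsilon$, or $2^{-M-1}/36\le2^{-M-1}b_{M+1}^2\le144\varepsilon$. In both cases $2^{-M}=O(\varepsilon)$.

We construct additive functions $F^{(0)}=0,F^{(1)},\dots,F^{(M)}$ such that
$$\big\|e^{\mathrm i2^l(h-F^{(l)})}-1\big\|\le2b_l. \tag{6}$$
For $l=0$ this is a hypothesis. For $1\le l\le M$, put $f=2^l(h-F^{(l-1)})$. Since $|e^{2\mathrm iy}-1|\le2|e^{\mathrm iy}-1|$, we have $\|e^{\mathrm if}-1\|\le4b_{l-1}\le4b_l$. Moreover, $e^{\mathrm if}$ is $e^{\mathrm i2^lh}$ multiplied by a product of modulus one, so it is within $b_l$ of a product.

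Take $Z$ from Proposition A.1 and set $F^{(l)}=F^{(l-1)}+2^{-l}Z$. Then (6) holds, and $\|F^{(l)}-F^{(l-1)}\|\le54\cdot2^{-l}b_l$.

Let $F=F^{(M)}$. Its terms are bounded by $\sum_{l\ge1}2^{-l}\pi=\pi$. By the Cauchy–Schwarz inequality, $\|F\|\le54\sum_l2^{-l}b_l=O(\sqrt\varepsilon)$.

Put $R=h-F$. For $0\le l\le M$, (6) gives
$$\|e^{\mathrm i2^lR}-1\|\le2b_l+2^l\|F-F^{(l)}\|\le54\sum_{r=l}^M2^{l-r}b_r .$$
By the Cauchy–Schwarz inequality, the square of the right side is $O\big(\sum_{r\ge l}2^{3(l-r)/2}b_r^2\big)$. Consequently,
$$\sum_{l=0}^M2^{-l}\|e^{\mathrm i2^lR}-1\|^2=O\Big(\sum_r2^{-r}b_r^2\sum_{l\le r}2^{(l-r)/2}\Big)=O(\varepsilon). \tag{7}$$

Finally, let $0<|y|\le\pi$, and choose $l\ge0$ with $\pi/2<2^l|y|\le\pi$. Then $|e^{\mathrm i2^ly}-1|^2\ge2$. Considering the cases $l\le M$ and $l>M$ separately, we find
$$|y|\le2\Big(2^{-M}+\sum_{l=0}^M2^{-l}|e^{\mathrm i2^ly}-1|^2\Big).$$
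Substitute $y=R$ on the set $\{|R|\le\pi\}$, take expectations, and apply (7). $\square$
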